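# Noisy Halfspace Queries Attain the Shannon Limit: The Sharp Constant in Universal Active Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Active learning of a linear separator from noisy labels can be viewed as communication with feedback, in which the encoder may only test halfspaces. In this work, the cost of this restriction is determined in high dimension. For $n$ labels in dimension $d$, with $d\to\infty$ followed by $n/d\to\infty$, the minimax log-loss regret is shown to be $(\kappa_W+o(1))e^{-nC/d}$. Here $C$ is the capacity of the label channel $W$, whose transition probabilities are assumed positive, and $\kappa_W$ is explicit. A learner asking arbitrary yes/no questions cannot improve this constant. In particular, the 1.53 dB loss of cubic quantization cells is avoidable. The scheme makes essential use of the noise. Noisy Posterior Matching repeatedly creates nearly empty gaps in its posterior, and tilting a query inside a gap tests a second halfspace at almost no cost. Any nearest neighbor quantizer can then be implemented for essentially the price of its index.**

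***Index Terms*—Minimax learning, active learning, posterior matching, rate distortion.**

## I. Introduction

In active learning, the learner chooses which features are labeled. For linear separators in $\mathbb R^d$, this reduces the number of labels needed for error $\epsilon$ to roughly $d\log(1/\epsilon)$, with clean labels [2] and with noisy ones [3], [4].

Shayovitz and Feder [1] formulated active learning as a minimax log-loss problem whose value is a conditional mutual information, the Universal Active Learning (UAL) criterion. For separators observed through a channel of capacity $C$, they proposed Successive Posterior Matching (SPM). It localizes the normal vector one coordinate at a time using the feedback scheme of [5], [6]. Their analysis gives a decay of order $e^{-nC/d}$ along typical training sequences, and their simulations with $d=200$ and $d=500$ display this slope.

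The slope reflects the number of nats delivered by each label. The constant in front also reflects the shape of the remaining uncertainty. It is therefore natural to ask: *can halfspace queries be an optimal channel code and an optimal vector quantizer at the same time?*

There is reason to expect a negative answer. Reaching capacity forces almost every hyperplane through the bulk of the posterior, whereas round cells are formed by removing small caps. With clean labels, coordinatewise search is scalar quantization, which loses a factor $\pi e/6$, or 1.53 dB, at high resolution [11]. Heuristic and empirical studies suggest that general hyperplane trees also produce roughly cubic cells [12], [13].

Earlier results do not decide the question. One dimensional noisy search is understood up to lower order terms [7], [8], but even a constant overhead per coordinate changes the error by a constant factor. Replica calculations treat particular query rules and pool selection when $n$ is proportional to $d$ [9], [10]. We know of no earlier determination of the optimal constant for any label channel.

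In this work, the answer is shown to be positive for every channel with positive transition probabilities. The main tool is a procedure which finds the first of $M$ halfspaces containing an unknown point while Posterior Matching (PM) runs on an unrelated coordinate. Although it tests the halfspaces one by one, it delays PM by only about $(\ln M)/C$ labels.

Section II gives the setting and the main theorems. Section III develops the search procedure, and Section IV assembles the learning scheme. The longer proofs are in the appendices.

## II. Minimax Active Learning in High Dimension

### A. Setting

Let $\theta\in\mathbb R^d$ be an unknown unit vector. As in SPM, the learner may query any feature $x\in\mathbb R^d$. Its clean label $v=1\{\theta^Tx>0\}$ passes through a known memoryless channel, producing $y\sim W_v$.

Throughout, the output alphabet is finite, $W_0\ne W_1$, and **all transition probabilities are positive**. This includes the binary asymmetric channel of [1] with $p,q\in(0,1)$ and $p+q\ne1$. Logarithms are natural.

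For a test feature $X\sim\mathcal N(0,I_d)$ with noisy label $Y$, the minimax regret is

$$R(n,d)=\inf_{\text{policy},\,q}\ \sup_\theta\ \mathbf E\ln\frac{p(Y|X,\theta)}{q(Y|X,x^n,y^n)}. \tag{1}$$

Similarly, $P_e(n,d)$ is the minimax probability that a learned homogeneous separator disagrees with the clean label of $X$. Let $R^-(\alpha)$ and $R^+(\alpha)$ be the lower and upper limits of $R(\lfloor\alpha d\rfloor,d)$ as $d\to\infty$. Define $P_e^\pm(\alpha)$ in the same way.

Policies may be randomized. Sharing their random seed with the predictor does not change (1). Indeed, the law of the seed given the training set does not depend on $\theta$, so the predictor can average over it.

Let $W_u=(1-u)W_0+uW_1$, and let $I_W(u)$ be the mutual information across $W$ when the label is 1 with probability $u$. Let $Q\in(0,1)$ be the capacity achieving probability of label 0, and put $P^*=W_{1-Q}$. The optimality conditions for capacity read

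$$D_{KL}(W_0\|P^*)=D_{KL}(W_1\|P^*)=C. \tag{2}$$

Put $\Lambda=\max_{y,v,v'}W_v(y)/W_{v'}(y)$. The standard Gaussian density and c.d.f. are $\varphi$ and $\Phi$, and $h$ denotes differential entropy. For $Z\sim\mathcal N(0,1)$, define

$$\rho(D)=\mathbf E\,I_W\!\left(\Phi\Big(Z\sqrt{\tfrac{1-D}{D}}\Big)\right),\qquad \kappa_W=\frac1{\sqrt{2\pi}}\int_{-\infty}^{\infty}I_W(\Phi(t))\,dt.$$

The function $\rho$ is continuous on $[0,1]$, with $\rho(0)=0$, and is nondecreasing (see Appendix F). By dominated convergence, $\rho(D)\sim\kappa_W\sqrt D$ as $D\to0$.

### B. Main Results

The first theorem is the benchmark. Its proof, in Appendix A, combines standard techniques.

*Theorem 1 (Shannon Limit):* For every $\alpha>0$,

$$R^-(\alpha)\ge\rho(e^{-2\alpha C}),\qquad P_e^-(\alpha)\ge\tfrac1\pi\arcsin e^{-\alpha C}.$$

These bounds hold even if the learner may send arbitrary binary functions of $\theta$ through $W$.

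The main result is that halfspace queries meet this benchmark.

*Theorem 2 (Sharp Constant):* For either choice of sign,

$$\lim_{\alpha\to\infty}e^{\alpha C}R^\pm(\alpha)=\kappa_W,\qquad \lim_{\alpha\to\infty}e^{\alpha C}P_e^\pm(\alpha)=\frac1\pi .$$

Thus a small regret $r$ costs $C^{-1}\big(\ln(\kappa_W/r)+o(1)\big)$ labels per dimension.

Theorem 2 is deduced in Appendix F from a coding theorem. A *threshold query* about a vector $\theta$ returns the label $1\{x^T\theta>t\}$ through $W$.

*Theorem 3 (Coding With Threshold Queries):* For every $\epsilon>0$ and all sufficiently small $D$, there exist a dimension $k$ and a scheme for $\theta\sim\mathcal N(0,I_k)$ such that

$$\mathbf E\|\theta-\hat\theta\|^2\le kD,\qquad C\,\mathbf EN\le k\left(\tfrac12\ln\tfrac1D+\epsilon\right).$$

The number $N$ of threshold queries and the estimate $\hat\theta$ are bounded random variables.

The proof is in Appendix E. By the rate distortion converse, any encoder with feedback needs $C\,\mathbf EN\ge\frac k2\ln\frac1D$.

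## III. Posterior Matching as a Carrier

### A. One Dimensional Search

Let $z$ be a scalar with posterior density $f_t$ and c.d.f. $F_t$ after $t$ queries. PM asks for $1\{z>x_t\}$, where $F_t(x_t)=Q$. On receiving $y$, it updates

$$f_{t+1}(z)=f_t(z)\cdot\begin{cases}a_y=W_0(y)/P^*(y),&z\le x_t,\\ b_y=W_1(y)/P^*(y),&z>x_t.\end{cases} \tag{3}$$

Its outputs are i.i.d. with law $P^*$. Let $\psi(u)=\sqrt{u(1-u)}$. The following contraction is of the type used in [6], [16].

*Lemma 1:* There is $\lambda\in(0,1)$, depending only on $W$, with the following property. If a threshold query has label 0 with probability in $[Q/2,(1+Q)/2]$, then the c.d.f.'s $F$ and $F'$ before and after it satisfy $\mathbf E\,\psi(F'(x))\le\lambda\,\psi(F(x))$ for every $x$.

*Proof:* Given $z\le x$ and given $z>x$, the output laws are $W_u$ and $W_{u'}$ for some $u,u'$. One of these two events determines the label, so $|u-u'|\ge\min(Q,1-Q)/2$. By Bayes' rule,

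$$\mathbf E\,\psi(F'(x))=\psi(F(x))\sum_y\sqrt{W_u(y)W_{u'}(y)}.$$

The sum is bounded away from one by compactness. ■

Every coordinate will first be localized coarsely. Confirming a single interval would waste a constant number of labels, so the search stops early and keeps its posterior. Write $[z]=\lceil z/\Delta\rceil$ for the index of the grid cell containing $z$.

*Lemma 2 (Coarse Search):* For every $\epsilon>0$ there is $K<\infty$ with the following property. Let $z$ have density $p=\varphi e^v$, where $v$ has total variation at most $B$. If $\Delta\le\Delta_0(\epsilon,B)$, there is a search with $\tau$ queries, transcript $T$ and estimate $m\in\Delta\mathbb Z$ such that

$$C\,\mathbf E\tau+H([z]\,|\,T)\le h(p)-\ln\Delta+\epsilon,\qquad \mathbf E\ln^4\!\Big(2+\frac{|z-m|}\Delta\Big)\le K. \tag{4}$$

The proof is in Appendix B. It is important that $K$ depends on neither $B$ nor $\Delta$.

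### B. Isolated Spikes

Fix $G>1$ and $\eta>0$. An interval $(x_t,x_t+\delta]$ is called a *$(G,\eta)$-spike* if its posterior mass is at least $\omega$, while the two *gaps*

$$(x_t-G\delta,\ x_t]\qquad\text{and}\qquad(x_t+\delta,\ x_t+G\delta]$$

have total mass at most $\eta$. The constant $\omega$ is supplied by the next lemma, which is proved in Appendix C.

*Lemma 3:* There is $\omega>0$, depending only on $W$, such that for all $G$ and $\eta$, PM with prior $\varphi$ almost surely has a $(G,\eta)$-spike at infinitely many times.

This is where noise is essential. With clean labels the posterior is log-concave, so it has no such gaps.

### C. Searching a List of Halfspaces

Let $g$ be an affine function of other coordinates, with unknown value satisfying $1\le|g|\le G$. At a spike, replace the PM query by the *probe*

$$1\{z>x_t+\delta g\}. \tag{5}$$

This is still a threshold query. Suppose that $z$ is outside the gaps. If $g<0$, the probe has exactly the label that PM expects. If $g>0$, its label is reversed precisely when $z$ lies in the spike. Later PM steps reveal whether $z$ was there.

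A negative answer therefore costs nothing, however many times it is checked. Algorithm 1 uses this to scan a list $g_1,\dots,g_M$. We call $z$ the *carrier*.

---

**Algorithm 1** List Search on a Carrier

Parameters: $r,\eta',N_1,N_2$. Start from $f_0=\varphi$ and apply (3) after every query, including probes. Abort if $N_2$ queries have been made.

1. **for** $j=1,\dots,M$ **do**
2. &emsp;Set $L_j=1$.
3. &emsp;**repeat** $r$ times
4. &emsp;&emsp;Run PM until there is a $(G,\eta')$-spike.
5. &emsp;&emsp;Ask the probe (5) with $g=g_j$, and receive $y$.
6. &emsp;&emsp;Run $N_1$ further PM steps.
7. &emsp;&emsp;If the spike now has mass above $1/2$, guess that it contains $z$ and multiply $L_j$ by $W_0(y)/W_1(y)$. Otherwise guess that it does not.
8. &emsp;&emsp;If $L_j\ge M/\eta$, **return** $j$.
9. **return** "none".

---

Let $N$ be the number of queries. Undisturbed PM increases $\mathbf E\ln f_t(z)$ by $C$ per query, so we define the *overhead* as

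$$\Omega=C\,\mathbf EN-\mathbf E\ln\frac{f_N(z)}{\varphi(z)}. \tag{6}$$

*Theorem 4 (List Search):* For every $M$ and $\eta\in(0,1)$ there is $A<\infty$ such that, for every $G>1$, the parameters can be chosen so that the following hold for $z\sim\mathcal N(0,1)$.

1. For every $g\in\mathbb R^M$, we have $\Omega\le A$.
2. If $1\le|g_j|\le G$ for all $j$, then $\Omega\le\ln(\Lambda M/\eta)+1$. Moreover, with probability at least $1-2\eta$, the output is the first $j$ with $g_j>0$, or "none" if there is no such $j$.

The proof is in Appendix D.

*Remark 1:* Once a free answer is available, the accounting is that of pulse position signaling in Verdú's theory of capacity per unit cost [14]. The new ingredient is that noisy PM supplies the free answer.

## IV. Learning Hyperplanes

The scheme for Theorem 3 works on blocks of $k$ coordinates and one carrier.

First, Lemma 2 is applied to each of the $k$ coordinates. The remaining uncertainty is covered by an efficient spherical codebook. The size of this codebook stays bounded as $D\to0$.

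Second, a nearest codeword is found. The nearest $c$ to a point $\xi$ maximizes the affine score $2c^T\xi-\|c\|^2$. Lowering a price until some score exceeds it turns this maximization into a list search. A related clock protocol was used to minimize information cost in [15].

The list search makes a very large number of queries. This number does not grow as $D\to0$, while the carrier needs about $\frac1{2C}\ln\frac1D$ queries in any case. The search thus fits inside the carrier's own budget, and only its overhead is charged.

Finally, rare failures are repaired by tests on increasingly large groups of blocks. To obtain Theorem 2, a vanishing fraction of the coordinates is used to turn homogeneous queries into threshold queries.

## V. Conclusion

The constant in the high dimensional UAL learning curve of noisy linear separators has been determined. It equals the constant for unrestricted binary questions.

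The construction establishes a limit and is far from practical, since it needs extremely large $\alpha$. It does not cover channels with zero transition probabilities, including the noiseless channel. It also leaves open how fast $R^+(\alpha)/\rho(e^{-2\alpha C})$ approaches one.

## Appendix A: Proof of Theorem 1

Let $\theta$ be the direction of $U\sim\mathcal N(0,I_d)$, and let $T$ consist of the training set and the seed. Reveal also $V_s=sU+B_s$, where $B$ is an independent Brownian motion. This can only decrease the Bayes regret.

The posterior covariance $\Sigma_s$ given $(T,V_s)$ satisfies the stochastic localization identity (see [18])

$$\frac{d}{ds}\mathbf E\operatorname{tr}\Sigma_s=-\mathbf E\|\Sigma_s\|_F^2.$$

Since $\mathbf E\operatorname{tr}\Sigma_0\le d$, some $s\le d^{-1/2}$ has $\mathbf E\|\Sigma_s\|_F^2\le d^{3/2}$. Fix this $s$. Let $m$ be the posterior mean, and put $q=\min(1,\|m\|^2/d)$.

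For two independent posterior samples $U,U'$, the conditional mean of $U^TU'$ is $\|m\|^2$. The conditional variance is $\|\Sigma_s\|_F^2+2m^T\Sigma_sm$, whose expectation is $O(d^{7/4})$ by Cauchy–Schwarz. Also $\|U\|^2/d\to1$. Hence the cosine between two posterior samples is $q+o(1)$ in probability.

Let $u=\Pr(U^TX>0\,|\,X,T,V_s)$. The Bayes regret is $\mathbf E I_W(u)$. The moment $\mathbf Eu^j$ is the expected Gaussian orthant probability for the matrix of cosines between $j$ posterior samples. Orthant probabilities are uniformly continuous on the compact set of correlation matrices. Therefore

$$\mathbf Eu^j=\mathbf E\,\Phi\big(Z\sqrt{q/(1-q)}\big)^j+o(1),$$

with $Z$ independent of $q$. Approximating $I_W$ uniformly by polynomials gives

$$\mathbf E I_W(u)=\mathbf E\rho(1-q)+o(1). \tag{7}$$

Now consider a reference law under which the outputs are i.i.d. $P^*$ and $V_s=B_s$. The observations are then independent of $U$. The log-likelihood ratio of the true law to this law is

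$$\sum_{t\le n}\ln\frac{W_{v_t}(Y_t)}{P^*(Y_t)}+U^TV_s-\frac s2\|U\|^2.$$

By (2), the sum is $nC$ plus a martingale with bounded increments. The whole expression is thus $nC+o(d)$ in probability under the true law.

Under the reference law, any estimate has $\sin^2\angle(U,\hat\theta)\le D$ with probability at most $D^{d/2}e^{o(d)}$. For $D<e^{-2\alpha C}$, the true probability of this event therefore tends to zero. Since the disagreement probability is the angle divided by $\pi$, the bound on $P_e^-$ follows.

Finally, apply this to the estimate $m$. We have $U^Tm=\|m\|^2+o(d)$ in probability, because $\mathbf E\,m^T\Sigma_sm=o(d^2)$. Hence $\Pr(1-q\le D)\to0$ for every $D<e^{-2\alpha C}$. The bound on $R^-$ follows from (7). ■

## Appendix B: Proof of Lemma 2

Define $\sigma>0$ by $\Lambda^\sigma=\lambda^{-1/2}$, and fix $\gamma\in(0,1]$ with

$$\gamma\Big(1+\frac{\ln\Lambda}{\ln(1/\lambda)}\Big)\le\sigma. \tag{8}$$

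Let $\beta\le\min(Q,1-Q)/2$ be small. Below, $c$ denotes positive constants depending only on $W$, and $c_\beta$ may also depend on $\beta$.

Let $\pi_t$ be the posterior of $[z]$, and let $\mu_t=\max_i\pi_t(i)$. Stop at the first time $\tau$ with $\mu_\tau\ge\beta$, and let $m$ be the right endpoint of a heaviest cell. Until then, query a grid point $x_t$ with $|F_t(x_t)-Q|\le\mu_t$. Lemma 1 applies to these queries, and $\mu_{t+1}\le\Lambda\mu_t$.

Let $V$ be the variation measure of $\ln p$, and put $B'=\int\psi(F_0)\,dV$. Since $|v|\le B$, we have $\mu_0\le e^B\Delta$, and $B'$ is bounded in terms of $B$. Take $\Delta$ so small that $\mu_0<\beta$ and $B'(\mu_0/\beta)^\sigma\le1$.

### A. Number of Queries

Let $Z_t=\sum_i\pi_t(i)^{1+\gamma}$. If label 1 has probability $u$, a query multiplies the term of a cell with label $v$, in expectation, by

$$\sum_yW_v(y)^{1+\gamma}W_u(y)^{-\gamma}\ge1+c.$$

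This is strict Jensen's inequality, with $u$ bounded away from 0 and 1. Also $Z_t\le(\Lambda\beta)^\gamma$ for $t\le\tau$. Summing the expected increments gives

$$\mathbf E\sum_{t\le\tau}Z_t\le c\beta^\gamma. \tag{9}$$

Each label is a function of $[z]$ and the past. Query $t$ thus provides at least $C-c\mu_t^2\ge C-cZ_t$ nats about $[z]$. Applying the chain rule up to time $\min(\tau,n)$ and letting $n\to\infty$ yields

$$C\,\mathbf E\tau+H([z]\,|\,T)\le H([z])+c\beta^\gamma.$$

In particular, $\mathbf E\tau<\infty$. The quantity $H([z])+\ln\Delta-h(p)$ is at most the expected oscillation of $\ln p$ on the cell of $z$. This is at most $\mu_0B+\Delta\,\mathbf E(|z|+\Delta)$. Choosing $\beta$ and then $\Delta_0$ small proves the first part of (4).

### B. Regularity of the Posterior

For $a\le1/4$, let $J_s(a)=\{x:a\le F_s(x)\le1-a\}$. Call time $s$ *$(a,r)$-regular* if $V(J_s(a))\le1$ and no query point $x_{s-j}$ with $j>r$ lies in $J_s(a)$. At such a time, $f_s$ varies on $J_s(a)$ by a factor of at most $e\Lambda^r$.

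If also $\mu_s\ge4a$, then a heaviest cell has mass at least $2a$ inside $J_s(a)$. Hence $f_s\ge2a/(e\Lambda^r\Delta)$ throughout $J_s(a)$. Consequently,

$$J_s(a)\text{ meets every heaviest cell, and at most }2\Lambda^r/a\text{ cells in all.} \tag{10}$$

For $w\ge0$, let $\mathcal N(w)$ be the expected number of times $s\le\tau$ with $\mu_s\ge\beta e^{-w}$. Put $\mathcal N^*=\sup_we^{-\sigma w}\mathcal N(w)$, which is finite. Among these times, let $\mathcal B(w,a,r)$ be the expected number that exceed $r$ and are not $(a,r)$-regular. We claim that

$$\mathcal B(w,a,r)\le\frac{(\mathcal N^*+1)e^{\sigma w}}{\psi(a)}\sum_{j>r}\lambda^{j/2}. \tag{11}$$

Suppose first that regularity fails because $x_{s-j}\in J_s(a)$. At time $t=s-j$ we had $\mu_t\ge\beta e^{-w}\Lambda^{-j}$. By Lemma 1, given the past at $t$, the probability that $t+j\le\tau$ and $x_t\in J_{t+j}(a)$ is at most $\lambda^j/\psi(a)$. Age $j$ thus contributes at most

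$$\mathcal N(w+j\ln\Lambda)\,\lambda^j/\psi(a)\le\mathcal N^*e^{\sigma w}\lambda^{j/2}/\psi(a).$$

Next, Lemma 1 gives $\Pr\big(s\le\tau,\ V(J_s(a))>1\big)\le B'\lambda^s/\psi(a)$. Time $s$ can be counted only if $\mu_0\Lambda^s\ge\beta e^{-w}$, and then $B'\lambda^{s/2}\le e^{\sigma w}$. Summing over $j>r$ and $s>r$ proves (11).

Now take $a=\beta e^{-w}/4$, and let $r$ be the least integer with $\sum_{j>r}\lambda^{j/2}\le\psi(a)/2$. Then $r\le w/\ln(1/\lambda)+c_\beta$.

At a regular time counted by $\mathcal N(w)$, (10) and convexity give $Z_s\ge\frac14(2\Lambda^r/a)^{-\gamma}$. By (8) and (9), the expected number of such times is at most $c_\beta e^{\sigma w}$. Therefore

$$\mathcal N(w)\le r+1+c_\beta e^{\sigma w}+\tfrac12(\mathcal N^*+1)e^{\sigma w}.$$

Dividing by $e^{\sigma w}$ and taking the supremum shows that $\mathcal N^*\le c_\beta$.

### C. Error of the Estimate

We always have $\tau\ge r_1=\ln(\beta/\mu_0)/\ln\Lambda$. For integers $r<r_1$, use (10) and (11) at time $\tau$, with $w=0$ and $a=\beta\lambda^{r/2}/4$. This gives

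$$\Pr\big(|z-m|>2\Lambda^r\Delta/a\big)\le2a+\mathcal B(0,a,r)\le c_\beta\lambda^{r/4}.$$

Errors up to the last of these thresholds contribute at most $c_\beta$ to the fourth moment in (4).

For small $\Delta$, the remaining event has probability at most $c_\beta\Delta^c$. Since $\mathbf E[\,|z|\mid T]\ge\beta(|m|-\Delta)$, the mean $\mathbf E|z-m|$ is bounded in terms of $B$ and $\beta$. Thus $\mathbf E\ln^8(2+|z-m|/\Delta)=O(\ln^8(1/\Delta))$. By Cauchy–Schwarz, the remaining event contributes at most one once $\Delta_0$ is small enough. ■

## Appendix C: Proof of Lemma 3

### A. Bounded Distortion

Let $J_t=\{x:Q/2\le F_t(x)\le(1+Q)/2\}$. The variation of $\ln f_t$ on $J_t$ is at most a constant times

$$\sum_{s<t}\psi(F_t(x_s))+\int\psi(F_t(x))\,|x|\,dx.$$

By Lemma 1, the expectation of this quantity is bounded in $t$. By Fatou's lemma, almost surely there is an integer $K$ such that, for infinitely many $t$,

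$$\sup_{J_t}f_t\le K\inf_{J_t}f_t. \tag{12}$$

### B. Creating the Left Gap

Start at a time satisfying (12), and use the coordinate $u=F_t(z)$. In this coordinate the posterior is uniform on $[0,1]$.

Choose output letters $y_-,y_+$ whose factors in (3) satisfy $a_-<1<a_+$. Then $b_->1$. Fix $\zeta>0$ with

$$(1+\zeta)\max(a_-,1/a_+)<1,\qquad \zeta Q\le(1-Q)/2,$$

and set $\omega=\zeta Qa_-/b_-$.

For a large integer $L$, choose integers $i,j\ge1$ with $\varrho=a_-^ia_+^j\in[1-L^{-2},1]$. If $\ln a_-/\ln a_+$ is rational, one can take $\varrho=1$. Otherwise such integers exist by equidistribution. A *round* is the output word consisting of $i$ letters $y_-$ followed by $j$ letters $y_+$.

Let the *window* $(u,u']$ be the interval of mass $\omega$ immediately to the right of the current query point $u$. After the first letter of a round, the mass of $[0,u']$ is

$$a_-Q+b_-\omega=(1+\zeta)a_-Q.$$

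Every proper nonempty prefix of the round has a product of $a$-factors at most $\max(a_-,1/a_+)$. By induction, the mass of $[0,u']$ is below $Q$ before each remaining query of the round. All these queries therefore lie to the right of $u'$.

It follows that a round multiplies the density by $\varrho$ on $[0,u]$, and by $\varrho b_-/a_-$ on the window. Afterwards, $[0,u]$ has mass $\varrho Q\le Q$. The interval $[0,u']$ has mass $(1+\zeta)\varrho Q$, which is at least $Q+\omega$ for large $L$. So the new window lies inside the old one.

After $L$ rounds, the following hold:

- The window lies in $(Q,Q+\omega]$ and has length $w_L=\omega(\varrho b_-/a_-)^{-L}$, which tends to zero.
- The density on $[0,Q]$ is at most one.
- The mass between $Q$ and the query point is $Q(1-\varrho^L)\le1/L$.

Let $\delta$ be the length of the window in the coordinate $z$, and fix $G'>1$. Take $L$ so large that $KG'w_L<Q/2$. By (12), the interval of length $G'\delta$ to the left of the query point then stays in $J_t$ and has $u$-length at most $KG'w_L$. Its mass is at most $KG'w_L+1/L$, which is below $\eta/2$ for large $L$.

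For each $K$, this prescribes one finite word. The outputs are i.i.d. with full support. By the conditional Borel–Cantelli lemma, if (12) holds infinitely often, then almost surely this word follows such a time infinitely often.

### C. Creating the Right Gap

Take $G'=G^S$ with $S=\lceil2/\eta\rceil$, and let $x$ be the query point after the word. The $S$ intervals $(x+G^l\delta,\ x+G^{l+1}\delta]$, for $0\le l<S$, are disjoint. One of them has mass at most $\eta/2$. For that $l$, the interval $(x,x+G^l\delta]$ is a $(G,\eta)$-spike. ■

## Appendix D: Proof of Theorem 4

Let $P_g$ be the joint law of $z$ and the outputs. Under $P_0$, every probe is an ordinary PM query, and $f_t$ is the true posterior.

### A. The Overhead

Let $v_t$ be the actual label of query $t$, and let $v_t^0=1\{z>x_t\}$. The likelihood ratio is

$$\mathcal L=\frac{dP_g}{dP_0}=\prod_{\text{probes}}\frac{W_{v_t}(Y_t)}{W_{v_t^0}(Y_t)},\qquad|\ln\mathcal L|\le A:=Mr\ln\Lambda.$$

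By (3),

$$\ln\frac{f_N(z)}{\varphi(z)}=\sum_{t<N}\ln\frac{W_{v_t}(Y_t)}{P^*(Y_t)}-\ln\mathcal L.$$

By (2) and optional stopping, the sum has expectation $C\,\mathbf E_gN$. Hence

$$\Omega=\mathbf E_g\ln\mathcal L\le A. \tag{13}$$

### B. Error Events

Let $\mathcal E$ be the event that the algorithm aborts, that $z$ lies in a gap at some probe, or that some guess is wrong.

Under $P_0$, the algorithm without the limit $N_2$ terminates almost surely, by Lemma 3. Each guess is a maximum a posteriori decision. By Lemma 1, applied to the two endpoints of the spike, it is wrong with probability at most $2\lambda^{N_1}$. Thus, uniformly in $g$,

$$P_g(\mathcal E)\le e^AP_0(\mathcal E)\le e^AMr\big(\eta'+2\lambda^{N_1}\big)+o(1)\qquad(N_2\to\infty). \tag{14}$$

Assume now that $1\le|g_j|\le G$ for all $j$. Outside $\mathcal E$, we have $\mathcal L=\prod_{j:g_j>0}L_j$, where $L_j=1$ for stages not reached. Let $j^*$ be the first positive index, or $M+1$ if there is none.

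*False alarms.* Compute $L_j$ with the true indicators of $z$ lying in the spikes, in place of the guesses. Under $P_0$, and given $z$, this is a nonnegative martingale starting at one. It reaches $M/\eta$ with probability at most $\eta/M$.

If the algorithm returns an index below $j^*$ and $\mathcal E$ does not occur, then $\mathcal L=1$. This event therefore has $P_g$-probability at most $\eta$.

*Misses.* For $j^*\le M$, let $\mathcal F$ be the event that stage $j^*$ is completed without returning. Otherwise let $\mathcal F$ be empty.

Consider stage $j^*$ of the algorithm without the limit $N_2$. Let $X_i$ equal $\sqrt{W_0(y)/W_1(y)}$ if $z$ lies in the spike of probe $i$. Let it equal 1 if $z$ does not, and 0 if this probe is not made.

On $\mathcal F$, if none of the failures in $\mathcal E$ has occurred by the end of the stage, the likelihood ratio up to that time is $(X_1\cdots X_r)^2<M/\eta$. Hence

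$$P_g(\mathcal F\setminus\mathcal E)\le\sqrt{M/\eta}\ \mathbf E_0[X_1\cdots X_r].$$

Given the outputs preceding probe $i$, the $P_0$-mean of $X_i$ is at most $1-c_0$, where

$$c_0=\omega\Big(1-\sum_y\sqrt{W_0(y)W_1(y)}\Big)>0.$$

Replacing the indicators in $X_1,\dots,X_{i-1}$ by the guesses makes these variables functions of the preceding outputs. The replacement changes the expectation of any partial product by at most $2r\Lambda^{r/2}\lambda^{N_1}$. Induction on $i$ gives

$$P_g(\mathcal F\setminus\mathcal E)\le\sqrt{M/\eta}\,\Big[(1-c_0)^r+4r^2\Lambda^{r/2}\lambda^{N_1}\Big]. \tag{15}$$

### C. Choice of Parameters

First choose $r$ so that $\sqrt{M/\eta}\,(1-c_0)^r\le\eta/(2+2A)$. This is possible because $A$ is linear in $r$, and the choice does not involve $G$. Then choose $\eta'$, $N_1$ and finally $N_2$ so that (14) and (15) give

$$P_g(\mathcal E\cup\mathcal F)\le\frac\eta{1+A}.$$

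The output is wrong with probability at most $2\eta$. Outside $\mathcal E\cup\mathcal F$ we have $\mathcal L\le\Lambda M/\eta$. By (13), $\Omega\le\ln(\Lambda M/\eta)+1$. ■

## Appendix E: Proof of Theorem 3

Fix $\epsilon\in(0,1)$. Define $\nu$ by $6\nu^{2/3}=\epsilon$, and let $\Delta=\sqrt D/\nu$. We first take $k$ large, and then $D$ small depending on $k$. Implied constants depend only on $W$ and $\epsilon$.

A block consists of $\theta\sim\mathcal N(0,I_k)$ and an independent carrier $z\sim\mathcal N(0,1)$.

### A. The Codebook

Apply Lemma 2 to each $\theta_l$, obtaining an estimate $m_l$ and a cell posterior $\pi_l$. Let $H=H([\theta_1]\,|\,T_1)$.

The second moment of $-\ln\pi_l([\theta_l])$ is $O(1)$. To see this, put $w(i)=(2+|i-m_l/\Delta|)^{-2}$, so that $\sum_iw(i)\le2$. Then

$$\Pr\big(\pi_l([\theta_l])\le e^{-t}w([\theta_l])\big)\le2e^{-t},$$

and (4) bounds the second moment of $\ln w([\theta_l])$. In particular, $H=O(1)$.

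Let $\mathcal T$ be the set of $i\in\mathbb Z^k$ with

$$\prod_l\pi_l(i_l)\ge e^{-k(H+\epsilon)},\qquad\max_l|i_l-m_l/\Delta|\le e^{\sqrt k}.$$

Then $|\mathcal T|\le e^{k(H+\epsilon)}$. By Chebyshev's inequality and (4), the cell vector of $\theta$ belongs to $\mathcal T$ with probability $1-O(1/k)$.

We use the Rogers–Zong bound [17]: for $k\ge3$, a convex body $S\subset\mathbb R^k$ can be covered by at most

$$(k\ln k+k\ln\ln k+5k)\,\frac{\operatorname{vol}(S-S')}{\operatorname{vol}S'}$$

translates of a convex body $S'$. Take the unit cube for $S$, and the centered ball of radius $\nu\sqrt k$ for $S'$. With $t=\nu^{-4/3}$,

$$\operatorname{vol}(S-S')\le e^{tk\nu^2}\int e^{-t\operatorname{dist}(x,S)^2}dx=e^{tk\nu^2}\big(1+\sqrt{\pi/t}\big)^k\le e^{\epsilon k/2}.$$

Also $\operatorname{vol}S'=(2\pi e\nu^2)^{k/2}e^{-o(k)}$.

In the coordinates $\xi=(\theta-m)/\Delta$, the cubes indexed by $\mathcal T$ are therefore covered, with radius $\nu\sqrt k$, by a codebook $\mathcal C$ satisfying

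$$\ln|\mathcal C|\le k\big(H-\tfrac12\ln(2\pi e\nu^2)+2\epsilon\big). \tag{16}$$

Discard codewords whose balls meet no cube. Then pad with copies of the origin, so that the size does not depend on the transcript.

### B. Finding a Codeword

Let $s_c=2c^T\xi-\|c\|^2$ and $U=\lceil e^{3\sqrt k}\rceil$. If the cell vector is in $\mathcal T$ and $k$ is large, then $|s_c|<U$ for all $c\in\mathcal C$. Draw $u$ uniformly from $[0,1]$, and list the affine functions

$$g_{l,c}=s_c-(U-l+u),\qquad 0\le l\le2U+1,\quad c\in\mathcal C,$$

in order of increasing $l$.

When the cell vector is in $\mathcal T$, the first positive entry has a score within one of the maximum. Its codeword then satisfies

$$\|\xi-c\|^2\le k\nu^2+1. \tag{17}$$

The list length satisfies $\ln M=\ln|\mathcal C|+O(\sqrt k)$. For fixed $k$, it takes finitely many values as $D$ varies.

Take $A$ from Theorem 4 with $\eta=1/k$. Choose $G$ so that all $|g_{l,c}|$ lie in $[G^{-1/2},G^{1/2}]$, except with probability $\min(1/k,1/A)$. This is possible uniformly in $D$, since the random shift $u$ controls small values and (4) controls large ones.

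Run Algorithm 1 on the list multiplied by $\sqrt G$. The carrier is independent of the list, so the average overhead satisfies

$$\bar\Omega\le\ln(\Lambda Mk)+2=\ln|\mathcal C|+O(\sqrt k). \tag{18}$$

With probability $1-O(1/k)$, the output satisfies (17). Estimate $\theta$ by $m+\Delta c$, or by $m$ if no index is returned.

### C. Finishing the Carrier

Let $p$ be the true posterior of $z$ given all observations so far. Up to normalization, $p/\varphi$ is a mixture over $\theta$ of likelihoods. Each is a step function with at most $N_2$ jumps and values in $[w_0^{N_2},1]$, where $w_0=\min_{v,y}W_v(y)$.

Thus $\ln(p/\varphi)$ has total variation at most $N_2w_0^{-N_2}$. This is bounded independently of $D$, so Lemma 2 applies to $p$ when $D$ is small.

By (6) and the nonnegativity of divergence,

$$\mathbf Eh(p)\le-\mathbf E\ln f_N(z)=h(\varphi)-C\,\mathbf EN+\bar\Omega.$$

Measure cost as $C$ times the expected number of queries. The list search and the coarse search for $z$ together cost at most $h(\varphi)-\ln\Delta+\epsilon+\bar\Omega$. The first $k$ coarse searches cost at most $k(h(\varphi)-\ln\Delta-H+\epsilon)$.

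Add these costs and use (16) and (18). The terms $kH$ cancel, as do the terms $kh(\varphi)=\frac k2\ln2\pi e$. The total is at most

$$\frac{k+1}2\ln\frac1D+3\epsilon k+O(\sqrt k). \tag{19}$$

We also need a *crude search*, which finds a coordinate $x$ to accuracy $\sqrt D$ with failure probability $\eta\le1/2$. Starting from the coarse estimate $m$, it compares $x$ with $m\pm2^i\sqrt D$ until $x$ is bracketed, and then bisects. Its $j$th comparison is repeated $O(j+\ln(1/\eta))$ times, so that it errs with probability at most $\eta2^{-j}$.

Put $\ell=\ln(2+|x-m|/\sqrt D)$. The number of comparisons is $O(\ell)$ plus a variable with a geometric tail. Given $x$ and $m$, the expected number of queries is therefore $O(\ell^2\ln(1/\eta))$. By (4), $\mathbf E\ell^4=O(1)$ for every coordinate, including the carrier.

Apply the crude search to $z$ with $\eta=1/k$. Its cost is absorbed in (19). For large $k$, the block now has squared error at most $(1+\epsilon)(k+1)D$, with probability $1-O(1/k)$.

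### D. Repairing Failures

A group of level 0 is a block. A group of level $j\ge1$ consists of two groups of level $j-1$. Define

$$k_j=2^j(k+1),\qquad\eta_j=2^{-j}/k,\qquad D_0=(1+\epsilon)D,\qquad D_j=(1+\epsilon2^{-j/4})D_{j-1}.$$

Let $e$ be the error vector of a group of level $j$ after its two halves have been processed. For a fresh standard Gaussian vector $X$, the label $1\{X^Te>t\}$ is a threshold query. It equals 1 with probability $\Phi(-t/\|e\|)$.

Take $t^2=k_jD_{j-1}$. By Hoeffding's inequality, $O(2^{j/2}\ln(1/\eta_j))$ such queries distinguish $\|e\|^2\le k_jD_{j-1}$ from $\|e\|^2>k_jD_j$ with error probability $\eta_j$. If the test reports a large error, re-estimate every coordinate of the group by a crude search with failure probability $\eta_j/k_j$.

Whatever happened earlier, the resulting squared error is at most $k_jD_j$ with probability at least $1-2\eta_j$. Consequently, the test at level $j$ reports a large error with probability $O(\eta_j)$.

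By Cauchy–Schwarz, the expected number of queries per coordinate over all levels is at most

$$\sum_{j\ge1}O\!\left(\frac{2^{j/2}\ln(1/\eta_j)}{k_j}+\sqrt{\eta_j}\,\ln\frac{k_j}{\eta_j}\right)=O\!\left(\frac{\ln k}{\sqrt k}\right).$$

Also $D_j\le e^{7\epsilon}D$. Fix $k$ sufficiently large. For every $j\ge1$, we obtain a scheme in dimension $k_j$ with

$$C\,\mathbf EN\le k_j\big(\tfrac12\ln\tfrac1D+4\epsilon\big),\qquad\Pr\big(\|e\|^2>e^{7\epsilon}k_jD\big)\le2\eta_j.$$

### E. Mean Squared Error

Choose $b$ with $\mathbf E(|Z|-b)_+^2\le\epsilon D$, and clip each coordinate of the estimate to $[-b,b]$. Clipping increases the squared error of a coordinate $x$ by at most $(|x|-b)_+^2$. Also cap the number of queries at a value exceeded with probability at most $\eta_j$.

By Cauchy–Schwarz, the failure event contributes $O(k_j(1+b^2)\sqrt{\eta_j})$ to the expected squared error. For large $j$, the total is therefore at most $(e^{7\epsilon}+2\epsilon)k_jD$. Renaming $D$ and $\epsilon$ completes the proof. ■

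## Appendix F: Proof of Theorem 2

The lower bounds follow from Theorem 1. For the upper bounds, fix $\epsilon>0$ and let $D=e^{-2\alpha C+4\epsilon}$. For large $\alpha$, Theorem 3 provides a scheme in a fixed dimension $k$ with distortion $D$ and $\mathbf EN\le k(\alpha-\epsilon/C)$.

### A. Homogeneous Queries

After a uniformly random rotation of the coordinates, any fixed normal vector has the law of the direction of $U\sim\mathcal N(0,I_d)$.

Query the first $d_0=\lceil\sqrt d\rceil$ basis vectors once each, obtaining $Y_1,\dots,Y_{d_0}$. Put

$$b_i=\frac{\mathbf E[U_i|Y_i]}{d_0\,\mathbf E\big(\mathbf E[U_1|Y_1]^2\big)},\qquad S=\sum_{i\le d_0}b_iU_i.$$

The denominator is positive because $W_0\ne W_1$. By the law of large numbers, $S\to1$ in probability.

Let $U'$ denote the remaining coordinates. When $S>0$, the feature $(-tb,x)$ has label $1\{x^TU'/S>t\}$. Thus every threshold query about $U'/S$ is available. Given $S$, this vector has law $\mathcal N(0,S^{-2}I)$.

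Run the scheme independently on groups of $k$ coordinates, stopping if the label budget is exhausted. Estimate the $o(d)$ unused coordinates by zero.

Since the scheme is bounded, the query count and squared error of a group have conditional means that are continuous in $S$. Their conditional variances are bounded near $S=1$. By Chebyshev's inequality, with probability tending to one, the budget suffices and

$$\|U/S-\hat\theta\|^2\le(1+\epsilon)Dd.$$

Also $\|U/S\|^2/d\to1$. Hence, with probability tending to one, the angle between $\theta$ and $\hat\theta$ is at most $\arcsin\sqrt{D'}$, where $D'=(1+2\epsilon)D$. This gives

$$P_e^+(\alpha)\le\tfrac1\pi\arcsin\sqrt{D'}.$$

### B. The Predictor

Let $Z=X^T\hat\theta/\|\hat\theta\|$ and $t_0=\sqrt{D'/(1-D')}$. Predict with $q_Z=W_{\Phi(Z/t_0)}$.

If the angle to $\theta$ is acute with tangent $t$, the clean label is 1 with probability $\Phi(Z/t)$ given $Z$. The regret is then

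$$\mathbf E\,D_{KL}(W_0\|q_Z)+\mathbf E\big[\Phi(Z/t)\,\Gamma(Z)\big],\qquad\Gamma(z)=D_{KL}(W_1\|q_z)-D_{KL}(W_0\|q_z).$$

The function $\Gamma$ is decreasing, because

$$\frac d{du}\big[D_{KL}(W_1\|W_u)-D_{KL}(W_0\|W_u)\big]=-\sum_y\frac{(W_1(y)-W_0(y))^2}{W_u(y)}<0.$$

Pairing $z$ with $-z$ shows that the regret is nondecreasing in $t$. At $t=t_0$ it equals $\rho(D')$. At any angle, the best predictor based on $Z$ has regret $\rho$ of the squared sine, so this also proves that $\rho$ is nondecreasing.

The regret of a predictor of the form $W_u$ never exceeds $\ln\Lambda$. Events of vanishing probability can therefore be ignored, and

$$R^+(\alpha)\le\rho\big((1+2\epsilon)e^{4\epsilon}e^{-2\alpha C}\big).$$

Multiply the two upper bounds by $e^{\alpha C}$, let $\alpha\to\infty$, and then let $\epsilon\to0$. ■

## References

[1] S. Shayovitz and M. Feder, "Universal active learning via conditional mutual information minimization," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 2, 2021.

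[2] M.-F. Balcan and P. Long, "Active and passive learning of linear separators under log-concave distributions," in *Proc. COLT*, 2013.

[3] S. Yan and C. Zhang, "Revisiting perceptron: Efficient and label-optimal learning of halfspaces," in *Proc. NIPS*, 2017.

[4] L. Chen, H. Hassani, and A. Karbasi, "Near-optimal active learning of halfspaces via query synthesis in the noisy setting," in *Proc. AAAI*, 2017.

[5] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

[6] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[7] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Peredachi Inf.*, vol. 10, no. 3, 1974.

[8] L. Gretta and E. Price, "Sharp noisy binary search with monotonic probabilities," in *Proc. ICALP*, 2024.

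[9] H. S. Seung, M. Opper, and H. Sompolinsky, "Query by committee," in *Proc. COLT*, 1992.

[10] H. Cui, L. Saglietti, and L. Zdeborová, "Large deviations for the perceptron model and consequences for active learning," 2019, arXiv:1912.03927.

[11] H. Gish and J. N. Pierce, "Asymptotically efficient quantizing," *IEEE Trans. Inf. Theory*, vol. 14, no. 5, 1968.

[12] D. L. Neuhoff and D. H. Lee, "On the performance of tree-structured vector quantization," in *Proc. ICASSP*, 1991.

[13] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.

[14] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[15] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," in *Proc. STOC*, 2013.

[16] R. Waeber, P. I. Frazier, and S. G. Henderson, "Bisection search with noisy responses," *SIAM J. Control Optim.*, vol. 51, no. 3, 2013.

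[17] C. A. Rogers and C. Zong, "Covering convex bodies by translates of convex bodies," *Mathematika*, vol. 44, no. 1, 1997.

[18] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.
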